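\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\X}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\bC}{\overline{\mathcal C}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\mathrm{vec}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\regret}{regret}
\DeclareMathOperator*{\argmin}{argmin}

\title{Multiclass Learning from Noisy Labels without the Noise Matrix:\\
A Characterization of the Learnable Performance Measures}
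\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise-corrected algorithms for class-conditional label noise need the noise matrix, and noisy data do not identify this matrix unless the clean distribution is restricted. We determine the performance measures for which it is not needed. Consider any nontrivial real-analytic function of the confusion matrix $C$, such as the 0-1 loss, the H-, Q- and G-means, or an $F$-measure. We prove that it admits a Bayes consistent algorithm under an unknown noise matrix if and only if it is \emph{determinantal}: optimizing it amounts to maximizing a power of $\det C$ times a function of the prediction rates. Necessity holds for all algorithms, even when the noise matrix is known up to an arbitrarily small fixed error. For two classes, the balanced error and the Matthews correlation qualify, while $F_1$, Cohen's $\kappa$ and the three means do not. For three or more classes, no such measure qualifies if the perfect classifier is its unique optimum. Neither does any nontrivial continuous convex measure, smooth or not. For determinantal measures we give an algorithm that never estimates the noise matrix, with a regret bound of the same form as the bounds available when the matrix is known.
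\end{abstract}

\section{\MakeUppercase{Introduction}}

Under class-conditional noise (CCN), each training label is passed through a stochastic matrix $T$ before the learner sees it. If $T$ is known, its effect can be undone. Bayes consistent algorithms exist for loss-based performance measures \citep{natarajan,patrini,rooyen}, and \citet{zhang} obtained them for monotonic convex and ratio-of-linear functions of the confusion matrix.

In practice $T$ is seldom known, and a noisy distribution usually has many explanations $(D,T)$, where $D$ is the clean distribution. One can restrict $D$ until $T$ becomes identifiable. One can also use an estimate $\widehat T$, for which the regret bounds of \citet{zhang} carry a term $\|\widehat T^{-1}-T^{-1}\|_1$. A few performance measures need neither remedy. The binary balanced error has the same minimizers on clean and noisy data \citep{menon}, and the determinant of the confusion matrix has the same maximizers \citep{xu}. This raises a basic question.
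\begin{quote}
\emph{Which performance measures can be learned consistently from noisy labels, for every clean distribution, without knowing the noise matrix?}
\end{quote}

The difficulty lies in how little consistency asks for. The learner need not optimize the measure on the noisy data, the noise need not preserve the ranking of suboptimal classifiers, and the uncertainty about $T$ may be tiny. We show that this weak requirement nevertheless determines the form of the measure. Table~\ref{tab:state} places the results.

\begin{table}[t]
\centering
\caption{Bayes Consistent Learning Under the CCN Model, for All Clean Distributions}
\label{tab:state}
\smallskip
\small
\begin{tabular}{p{4.3cm}p{4.6cm}p{5.8cm}}
\toprule
\textbf{Performance Measures} & \textbf{Known $T$} & \textbf{Unknown $T$}\\
\midrule
Balanced error, $n=2$ & Possible & Possible \citep{menon}\\
Determinant & Possible & Ranking preserved \citep{xu}\\
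Monotonic convex, $n\ge3$ & \citet{zhang} & Impossible (this work)\\
Ratio-of-linear, $n\ge3$ & \citet{zhang} & Impossible if nontrivial (this work)\\
Regular and nontrivial, $n\ge 2$ & & Possible iff determinantal (this work)\\
\bottomrule
\end{tabular}
\end{table}

We make three contributions.
\begin{itemize}
\item \textbf{Characterization:} A nontrivial analytic measure is learnable under some open set of noise matrices if and only if it is determinantal. It is then learnable under all noise matrices of positive determinant (Theorem~\ref{thm:main}).
\item \textbf{Impossibility:} With $n\ge3$ classes, every nontrivial continuous convex measure and every nontrivial ratio-of-linear measure needs the noise matrix (Theorem~\ref{thm:convex}).
\item \textbf{Algorithm:} For determinantal measures we give a consistent algorithm and a regret bound in which noise enters through $\|T^{-1}\|_1$, although $T$ is never used (Theorem~\ref{thm:regret}). It runs in polynomial time for fixed $n$. For growing $n$ the problem is NP-hard (Proposition~\ref{prop:hard}).
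\end{itemize}

\subsection{Related Work}

\textbf{Non-decomposable measures with a known noise matrix.}
\citet{narasimhan} treat learning as optimization over the convex set of feasible confusion matrices, accessed through cost-sensitive plug-in classifiers. \citet{zhang} correct this scheme for label noise. Our algorithm uses the same kind of access, with no correction.

\textbf{Estimating the noise matrix.}
The matrix can be recovered under irreducibility or anchor-point assumptions \citep{scott,liutao}, or when the clean class probabilities are sufficiently scattered \citep{li}. See \citet{dejuan} for recent finite-sample guarantees. These assumptions require class probabilities that reach the boundary of the simplex. We make no such assumption.

\textbf{Noise immunity of particular measures.}
\citet{menon} prove immunity of the balanced error and the AUC for two classes. They also show that the balanced error is essentially the only classification measure whose clean and corrupted values are affinely related. \citet{ramola} observe that the Matthews correlation is preserved up to scale in positive-unlabeled learning. For the 0-1 loss, symmetric noise is harmless \citep{ghosh}, \citet{zhu} characterize the harmless noise matrices, and \citet{bakshi} show that unknown noise rates can make the Bayes classifier unidentifiable.

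\textbf{Determinant-based scores.}
\citet{kong20} introduced determinant-based mutual information (DMI) for peer prediction. \citet{xu} used it as a noise-robust loss, and \citet{kong21} as a clustering objective. The invariance behind our positive result is theirs. The closest uniqueness result that we know is due to \citet{chen}, who characterize a Gram determinant score for data reliability by requiring its whole ranking to be the same under every experiment. We assume only that some consistent learner exists on some small open set of noise matrices, and we obtain a larger family.

\subsection{Organization and Notation}

\textbf{Organization.}
Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:det} gives the characterization and the algorithm, and Section~\ref{sec:convex} treats convex and ratio-of-linear measures. Section~\ref{sec:regret} gives the regret bound and Section~\ref{sec:hard} the hardness result. Proofs are in Appendix~\ref{app}.

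\textbf{Notation.}
Let $[n]=\{1,\dots,n\}$, let $\Delta_n$ be the probability simplex, and let $\Delta_n^\circ$ be its relative interior. The all-ones vector is $\1$. For a matrix $A$, $\|A\|_1$ is the induced norm, $\|A\|_{\ve,1}=\sum_{ij}|A_{ij}|$, and $\la A,A'\ra=\sum_{ij}A_{ij}A'_{ij}$. A vector or matrix is \emph{positive} if all its entries are. We write $u^+=\max(u,0)$.

\section{\MakeUppercase{Preliminaries and Background}}
\label{sec:prelim}

\textbf{Noisy labels.}
The instance space $\X$ is a Euclidean space of any positive dimension, and there are $n\ge2$ classes. The clean distribution $D$ on $\X\times[n]$ gives every class positive probability, and $\eta:\X\to\Delta_n$ is its class probability function. A \emph{noise matrix} is a column stochastic matrix $T$. The noisy distribution $\widetilde D$ has the same marginal on $\X$ and class probabilities $\widetilde\eta=T\eta$.

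\textbf{Performance measures.}
A randomized classifier $h:\X\to\Delta_n$ has confusion matrix $C^D[h]=\E[\eta(X)h(X)^\top]$. Hence $C^{\widetilde D}[h]=TC^D[h]$. Let $\bC$ be the set of nonnegative $n\times n$ matrices whose entries sum to one. The \emph{priors} of $C\in\bC$ are $\pi(C)=C\1$, and its \emph{prediction rates} are $r(C)=C^\top\1$. Let $\cC\subset\bC$ consist of the matrices with positive priors. Relabeling the predictions at random according to a row stochastic matrix $S$ turns $C$ into $CS$, which we call a \emph{post-processing} of $C$.

A performance measure is a function $\psi:\cC\to\R$, with lower values better, and
\[
\regret^\psi_D[h]=\psi(C^D[h])-\inf_{h'}\psi(C^D[h']).
\]

\begin{defn}[Nontrivial and regular measures]
Let $\psi_0(\pi)=\inf_{r\in\Delta_n}\psi(\pi r^\top)$ be the best value attainable without looking at the instance. The measure $\psi$ is \emph{nontrivial} if $\psi(C)<\psi_0(\pi(C))$ for some $C\in\cC$. It is \emph{regular} if it is continuous on $\cC$ and, for every nonempty $J\subseteq[n]$, real analytic on
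\[
\cC_J=\{C\in\cC:\text{the columns in $J$ are positive and the others are zero}\}.
\]
\end{defn}

\begin{exmp}
The 0-1 loss and the balanced error are regular and nontrivial. So are the loss forms of the H-, Q- and G-means of the recalls $C_{ii}/\pi_i$, Micro and Macro $F_1$, Cohen's $\kappa$, and mutual information.
\end{exmp}

\textbf{Learning goal.}
The learner is told only that $T$ lies in a family $\cT$.

\begin{defn}[Learnability under a noise family]
The measure $\psi$ is \emph{learnable under $\cT$} if there is an algorithm $\mathcal A$ such that, for every $D$ and every $T\in\cT$, $\regret_D^\psi[\mathcal A(\widetilde S)]\to0$ in probability as $m\to\infty$, where $\widetilde S\sim\widetilde D^m$.
\end{defn}

We study families with nonempty interior in the set of noise matrices. Examples are all matrices with flip rates at most $10^{-6}$, and all matrices within $10^{-6}$ of a given noise matrix $\widehat T$.

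\section{\MakeUppercase{Determinantal Performance Measures}}
\label{sec:det}

\begin{defn}[Determinantal score]
A \emph{determinantal score} is a function on $\bC$ of the form
\[
\sigma(C)=G(r(C))\,(\det C)^q\quad\text{for nonsingular }C,\qquad \sigma(C)=0\quad\text{for singular }C,
\]
where $q\ge1$ is an integer, $G:\Delta_n^\circ\to\R$ is continuous, and $\sigma^+$ is continuous and not identically zero.
\end{defn}

Label noise does not change prediction rates, so
\begin{equation}\label{eq:inv}
\sigma(TC)=(\det T)^q\,\sigma(C).
\end{equation}

\begin{defn}[Determinantal performance measure]
The measure $\psi$ is \emph{determinantal} if there are a determinantal score $\sigma$ and a function $\Phi$ such that:
\begin{enumerate}
\item[(D1)] $\psi(C)=\Phi(\pi(C),\sigma(C))$ for all $C\in\cC$;
\item[(D2)] $\Phi(\pi,\cdot)$ is nonincreasing on the nonnegative scores attained with priors $\pi$;
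\item[(D3)] every $C\in\cC$ has a post-processing $CS$ with $\sigma(CS)\ge0$ and $\psi(CS)\le\psi(C)$.
\end{enumerate}
\end{defn}

Condition (D3) says that negative scores are never needed. It is automatic when $\Phi(\pi,\cdot)$ is nonincreasing throughout.

\begin{exmp}
The DMI loss $1-n^n\det C$ is determinantal, and so is $1-\det C/\sqrt{\prod_i\pi_ir_i}$. For $n=2$ the latter is one minus the Matthews correlation. The binary balanced error equals $\frac12-\det C/(2\pi_1\pi_2)$ and is also determinantal.
\end{exmp}

\begin{thm}[Characterization]\label{thm:main}
Let $n\ge2$ and let $\psi$ be regular and nontrivial. The following are equivalent.
\begin{enumerate}
\item[(a)] $\psi$ is learnable under some family with nonempty interior.
\item[(b)] $\psi$ is determinantal.
\item[(c)] $\psi$ is learnable under $\{T:\det T>0\}$.
\end{enumerate}
\end{thm}

The family in (c) contains every noise matrix whose flip rates are below $1/2$. Thus, as far as consistency is concerned, knowing $T$ to six decimal places is no better than knowing the sign of its determinant.

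\textbf{Idea of the proof.}
The main implication is (a)$\Rightarrow$(b). Noise acts on the cloud of class probability vectors by affine maps. Nearby affine images of a cloud can produce the same noisy data, so one classifier must be optimal for all of them. Analyticity extends this to all orientation-preserving images. When the cloud is a ball, rotational symmetry and a dimension count force this classifier to cut the cloud into $n$ simplicial cones. Such a partition fixes the direction of the gradient of $\psi$ along the whole affine orbit. The infinitesimal maps that leave $\psi$ unchanged are closed under commutators, and this forces them to be the volume-preserving ones. So $\psi$ sees only a determinant. Perturbing the cloud then gives the dependence on the prediction rates.

\begin{cor}[Standard measures]\label{cor:standard}
Let $\cT$ have nonempty interior.
\begin{enumerate}
\item If $n\ge3$ and $\psi$ is regular, with $I/n$ as its unique minimizer among matrices with uniform priors, then $\psi$ is not learnable under $\cT$. This covers the 0-1 loss, the balanced error, the H-, Q- and G-means, Micro and Macro $F_1$, and Cohen's $\kappa$. Mutual information is not learnable either.
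\item If $n=2$, the 0-1 loss, $F_1$, the H-, Q- and G-means, and Cohen's $\kappa$ are not learnable under $\cT$.
\end{enumerate}
\end{cor}

\textbf{Algorithm for determinantal measures.}
Determinantal scores need not be concave, so Algorithm~\ref{alg} approximates the whole set of noisy confusion matrices and searches it. By \eqref{eq:inv}, multiplying the candidates by $T^{-1}$ would not change its choice.

\begin{algorithm}[t]
\caption{\textsc{Determinant Maximization (DM) for Determinantal Performance Measures}}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} determinantal score $\sigma$; noisy sample $\widetilde S$ of size $m$
\STATE \textbf{Parameter:} grid size $K\in\mathbb N$
\STATE Divide $\widetilde S$ into halves $\widetilde S_1,\widetilde S_2$, and fit an estimate $\widehat\eta$ of $\widetilde\eta$ on $\widetilde S_1$
\FOR{each $L=(\ell_1,\dots,\ell_n)\in[-1,1]^{n\times n}$ with entries in $\frac1K\mathbb Z$}
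\STATE Let $h_L(x)=\argmin_y\widehat\eta(x)^\top\ell_y$, and let $\Gamma_L$ be its empirical confusion matrix on $\widetilde S_2$
\ENDFOR
\FOR{each $Q\in\bC$ with entries in $\frac1{n^2K}\mathbb Z$}
\STATE By linear programming, find a convex combination $\Gamma^Q=\sum_L\alpha^Q_L\Gamma_L$ nearest to $Q$ in $\|\cdot\|_{\ve,1}$
\ENDFOR
\STATE \textbf{Output:} $\widehat h=\sum_L\alpha_L^Qh_L$ for a $Q$ that maximizes $\sigma(\Gamma^Q)$
\end{algorithmic}
\end{algorithm}

\section{\MakeUppercase{Convex and Ratio-of-linear Performance Measures}}
\label{sec:convex}

Call $\psi$ \emph{convex} if it is convex on each set of matrices with fixed priors. Call it \emph{ratio-of-linear} if $\psi(C)=\la P,C\ra/\la P',C\ra$ with a denominator that is positive on $\cC$. A convex measure need not be regular, as the worst-class error $\max_i(1-C_{ii}/\pi_i)$ shows. The next theorem assumes neither smoothness nor monotonicity.

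\begin{thm}[The noise matrix is needed]\label{thm:convex}
Let $n\ge3$ and let $\psi$ be nontrivial. If $\psi$ is continuous and convex, or if it is ratio-of-linear, then it is not learnable under any family with nonempty interior. In the convex case this holds even if the learner is told the clean priors.
\end{thm}

For these measures, no algorithm that is given only a fixed approximation $\widehat T$ has vanishing regret on all distributions. So the bounds of \citet{zhang} for an estimated noise matrix must contain some term that reflects its error.

\section{\MakeUppercase{Consistency and Regret Bounds}}
\label{sec:regret}

Fix $T$ with $\det T>0$. The formula for $\sigma$ also makes sense on the compact set $T^{-1}\bC\supseteq\bC$, and $\sigma^+$ is continuous there by \eqref{eq:inv}. Hence
\[
\omega(t)=\sup\big\{|\sigma^+(C)-\sigma^+(C')|:\ C\in\bC,\ C'\in T^{-1}\bC,\ \|C-C'\|_{\ve,1}\le t\big\}
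\]
tends to zero with $t$.

\begin{thm}[Regret bound for Algorithm~\ref{alg}]\label{thm:regret}
Let $\det T>0$ and $\delta\in(0,1)$, and put
\[
\epsilon=2\,\E_X\big\|\widehat\eta(X)-\widetilde\eta(X)\big\|_1+\frac3K+2\sqrt{\frac{n^2\log(4K+2)+\log(1/\delta)}{m}} .
\]
\begin{enumerate}
\item With probability at least $1-\delta$,
\[
\max_h\sigma^+(C^D[h])-\sigma^+(C^D[\widehat h])\le2\,\omega\big(\|T^{-1}\|_1\,\epsilon\big).
\]
\item For the DMI loss $\psi$ and $\sigma=\det$, on the same event, $\regret_D^\psi[\widehat h]\le15\,n\,\|T^{-1}\|_1\,\epsilon$.
\item Let $\psi$ be continuous and determinantal with score $\sigma$. If $K=\lceil\sqrt m\,\rceil$ and $\E_X\|\widehat\eta-\widetilde\eta\|_1\to0$ in probability, then $\regret_D^\psi[\widehat h]\to0$ in probability.
\end{enumerate}
\end{thm}

Nearest-neighbor estimates satisfy the condition in part 3 for every distribution on a Euclidean space \citep{stone}. This gives (b)$\Rightarrow$(c) in Theorem~\ref{thm:main}. As in the known-$T$ bounds of \citet{zhang}, the regret is governed by a class probability error, a sampling error and the factor $\|T^{-1}\|_1$.

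\section{\MakeUppercase{Computational Complexity}}
\label{sec:hard}

Apart from fitting and evaluating $\widehat\eta$, Algorithm~\ref{alg} uses $(nK)^{O(n^2)}\,\mathrm{poly}(m)$ operations and evaluations of $\sigma$. A polynomial dependence on $n$ is out of reach, even without noise.

\begin{prop}\label{prop:hard}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in time $\mathrm{poly}(n,1/\epsilon)$ attains DMI regret at most $\epsilon$ with probability $2/3$ for all distributions on $2n$ instances.
\end{prop}

\section{\MakeUppercase{Conclusion}}

Among nontrivial regular measures, the determinantal ones are exactly those that can be learned without the noise matrix. Every other such measure needs either an exact constraint on the noise or an assumption on the clean distribution. Two cases lie outside our results. One is measures that are not regular, apart from the convex ones with $n\ge3$. The other is noise families with empty interior, such as symmetric noise, under which further measures become learnable.

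\appendix
\section{Proofs}
\label{app}

We often use the identity theorem: a real-analytic function on a connected open set vanishes everywhere if it vanishes on a nonempty open subset.

\subsection{Common Setup}

\textbf{Coordinates.}
Let $H=\{z\in\R^n:\1^\top z=0\}$ and $d=n-1$. We identify linear maps of $H$ with $n\times n$ matrices whose rows and columns sum to zero. We write $I_H$ for the identity of $H$ and $\det_H$ for the determinant on $H$. Every $C\in\bC$ equals $\pi r^\top+B$, where $\pi=\pi(C)$, $r=r(C)$, and $B$ is a linear map of $H$ with columns $b_j$. In an orthonormal basis starting with $\1/\sqrt n$, the corner entry of $C$ is $1/n$ and its Schur complement is $B$. Hence
\[
\det C=\tfrac1n\det\nolimits_HB .
\]
Put $C_t=\pi r^\top+tB$ for $t\in[0,1]$. This is the post-processing of $C$ by $tI+(1-t)\1r^\top$, and $\det C_t=t^d\det C$. If $\pi$ and $r$ are positive, then $C_t$ is positive for $t<1$. A nonsingular $C$ has positive $r$.

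\textbf{Profiles.}
A \emph{profile} $\nu$ is the law of a bounded mean-zero random vector $Z\in H$. It can be realized as $Z=Z(X)$ for some distribution of $X$ on $\X$. The \emph{pair} of a classifier $h$ is
\[
(r,B)=\big(\E[h],\ \E[Zh^\top]\big).
\]
Conditioning on $Z$ does not change the pair, so we treat classifiers as functions of $z$. The set $\cK(\nu)$ of pairs is convex, and it is compact by weak$^*$ compactness of the set of classifiers. Let
\[
\cO(\nu)=\{(\pi,A):\ \pi\in\Delta_n^\circ,\ \det\nolimits_HA>0,\ \pi+Az\text{ is positive for all }z\in\operatorname{supp}\nu\}.
\]
This set is open, and it is preserved by $A\mapsto tA$ for $t\in(0,1]$. The maps of positive determinant form a connected group, and any path in it can be scaled down. So $\cO(\nu)$ and its slices with fixed $\pi$ are connected.

Each $(\pi,A)\in\cO(\nu)$ defines a clean distribution with $\eta=\pi+AZ$. A classifier with pair $(r,B)$ has confusion matrix $\pi r^\top+AB$ under it. For continuous $\psi$, the Bayes value is
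\[
V_\nu(\pi,A)=\min_{(r,B)\in\cK(\nu)}\psi(\pi r^\top+AB),
\]
and $V_\nu(\pi,tA)\to\psi_0(\pi)$ as $t\to0$.

Two profiles recur. The \emph{ball} $\beta$ is uniform on the unit ball of $H$. For $C=\pi r^\top+B$ with $r$ positive, $\nu_C$ puts mass $r_j$ at $b_j/r_j$. The confusion matrices of $\nu_C$ at $(\pi,tI_H)$ are the post-processings $C_tS=(CS)_t$.

Call $\nu$ \emph{full rank} if $\Sigma=\E[ZZ^\top]$ is invertible on $H$. In that case the classifier $z\mapsto r+cB^\top\Sigma^{-1}z$ shows that
\begin{equation}\label{eq:small}
(r,cB)\in\cK(\nu)\quad\text{for every positive $r$, every $B$, and all small $c>0$.}
\end{equation}

\begin{lem}[Local common optimum]\label{lem:local}
Let $\psi$ be continuous and learnable under a family $\cT$ with nonempty interior. Then every point of $\cO(\nu)$ has a neighborhood on which a single pair is optimal.
\end{lem}

\begin{proof}
Choose a positive $T_0$ in the interior of $\cT$. The matrix $U_{\pi,A}=\pi\1^\top+A$ is invertible, its columns sum to one, and it maps $\1/n+z$ to $\pi+Az$. For $(\pi',A')$ near $(\pi,A)$, the matrix $T'=T_0U_{\pi,A}U_{\pi',A'}^{-1}$ has unit column sums and is close to $T_0$. So $T'\in\cT$. Since $T'(\pi'+A'Z)=T_0(\pi+AZ)$, all these problems have the same noisy distribution.

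Take finitely many of them and any $\epsilon>0$. On a large sample, the learner's output has regret at most $\epsilon$ for all of them with positive probability. Thus the closed sets of $\epsilon$-optimal pairs, indexed by $(\pi',A',\epsilon)$, have the finite intersection property. Compactness of $\cK(\nu)$ gives a pair in all of them.
\end{proof}

\begin{lem}[Comparison with the ball]\label{lem:compare}
Let $\psi$ be continuous and suppose $V_\beta(\pi,t_0I_H)=\psi_0(\pi)$ for some $(\pi,t_0I_H)\in\cO(\beta)$ with $t_0>0$. Then for every positive $C$ with priors $\pi$, we have $V_{\nu_C}(\pi,tI_H)=\psi_0(\pi)$ for all small $t>0$.
\end{lem}

\begin{proof}
By \eqref{eq:small}, $C_t$ is feasible for the ball at $(\pi,t_0I_H)$ when $t$ is small. So are its post-processings, which gives ``$\ge$''. Constant classifiers give ``$\le$''.
\end{proof}

\subsection{Proofs for Section~\ref{sec:det}}

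In Lemmas~\ref{lem:universal}--\ref{lem:max}, $\psi$ is regular, nontrivial, and learnable under a family with nonempty interior. Call a pair, or a classifier with that pair, \emph{universal} for $\nu$ if it is optimal at every point of $\cO(\nu)$.

\begin{lem}[From small to large noise]\label{lem:universal}
The function $V_\nu$ is analytic. A pair that is optimal on a nonempty open subset of $\cO(\nu)$ is universal. In particular, every profile has a universal pair.
\end{lem}

\begin{proof}
Fix a pair and let $J=\{j:r_j>0\}$. Column $j$ of $\pi r^\top+AB$ is $\E[h_j(Z)(\pi+AZ)]$, so this matrix lies in $\cC_J$ throughout $\cO(\nu)$. Hence $\psi(\pi r^\top+AB)$ is analytic in $(\pi,A)$. By Lemma~\ref{lem:local}, $V_\nu$ agrees locally with such functions. The rest follows from the identity theorem.
\end{proof}

\textbf{Supporting tuples.}
Let $h$ have pair $(r,B)$ and let $J=\{j:r_j>0\}$. Consider a tuple $f=(f_j)_{j\in J}$ of affine functions $f_j(z)=a_j+w_j^\top z$ with $w_j\in H$. It \emph{supports} $h$ if, for $\nu$-almost every $z$, $h(z)$ is concentrated on $\argmin_jf_j(z)$. Put $M_f=\sum_{j\in J}w_jb_j^\top$. Since $\sum_jb_j=0$, adding one affine function to all the $f_j$ leaves $M_f$ unchanged. If $f$ supports $h$, then
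\begin{equation}\label{eq:trace}
\tr M_f=\sum_j\E\big[h_j(Z)(f_j(Z)-a_j)\big]=-\sum_jr_j\,\E\big[f_j(Z)-\min_kf_k(Z)\big].
\end{equation}
If $\operatorname{supp}\nu$ has nonempty interior, then either $\tr M_f<0$, or all the $f_j$ coincide and $M_f=0$.

Now let $h$ be universal and $(\pi,A)\in\cO(\nu)$. Let $\ell_j$, $j\in J$, be the columns of the gradient of $\psi|_{\cC_J}$ at $\pi r^\top+AB$. The \emph{gradient tuple} is $f_j(z)=\ell_j^\top(\pi+Az)$. It supports $h$, by first-order optimality among the classifiers with labels in $J$. For $u\in H$ supported on $J$ and any linear map $Y$ of $H$, the chain rule gives
\begin{equation}\label{eq:chain}
\frac{d}{dt}\Big|_{t=0}\psi\big(\pi(r+tu)^\top+A(I_H+tY)B\big)=\sum_{j\in J}a_ju_j+\la M_f,Y\ra .
\end{equation}
With $u=0$, the left side is the derivative of $V_\nu$ in the direction $AY$. So $M_f$ depends on $(\pi,A)$ but not on which universal classifier was chosen.

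A \emph{fan} is a tuple of $n$ affine functions with affinely independent slopes. For a fan, $z\mapsto(f_j(z))_j$ is an affine bijection from $H$ to $\R^n/\R\1$. So there is a unique \emph{apex}, where all the $f_j$ are equal. The cells $\{f_j=\min_kf_k\}$ are cones at the apex, and any two of them share a facet.

\begin{lem}[The ball is cut by a fan]\label{lem:ball}
For some $\pi$, the function $V_\beta(\pi,\cdot)$ is not constant. There is a dense subset $\cO'$ of $\cO(\beta)$ with the following property. Every universal classifier for $\beta$ has nonsingular $B$, and its gradient tuples at the points of $\cO'$ are fans with a common apex. In particular, it is deterministic almost everywhere and uses all $n$ labels.
\end{lem}

\begin{proof}
Suppose that $V_\beta(\pi,\cdot)$ is constant for every $\pi$. Then it equals $\psi_0(\pi)$. For positive $C$, Lemma~\ref{lem:compare} and analyticity in $t$ give $\psi(C)\ge V_{\nu_C}(\pi,I_H)=\psi_0(\pi)$. By continuity $\psi$ is trivial, a contradiction.

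Fix a universal $h$. We first bound the dimension of its supporting tuples. For $j\in J$, let $E_j$ be the convex hull of the support of the measure $h_j\,d\beta$. These compact convex sets have positive volume and cover the ball. Every supporting tuple satisfies $f_j=\min_kf_k$ on $E_j$, because the set where this holds is closed and convex. Join $j$ and $k$ if $E_j\cap E_k$ is nonempty and has dimension at least $d-1$. This graph is connected, since finitely many convex sets of dimension at most $d-2$ cannot disconnect an open ball. Along an edge, $f_j-f_k$ vanishes on a fixed hyperplane, so it lies in a fixed one-dimensional space. Using a spanning tree, we see that the matrices $M_f$ of all supporting tuples lie in a linear space $\mathcal M$ with
\[
\dim\mathcal M\le|J|-1\le d .
\]

Let $M$ be the matrix of the gradient tuple at $(\pi,A)$. For every rotation $R$ of $H$ we have $V_\beta(\pi,AR)=V_\beta(\pi,A)$. Hence $\la M,Y\ra=0$ for antisymmetric $Y$, so $M$ is symmetric. The same identity shows that $z\mapsto h(R^\top z)$, which has pair $(r,RB)$, is universal. Its gradient tuple also has matrix $M$. Composing that tuple with $R$ gives a tuple that supports $h$ and has matrix $R^\top MR$. Therefore
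\[
R^\top MR\in\mathcal M\quad\text{for every rotation }R.
\]

Suppose $M$ is not a multiple of $I_H$. Then $d\ge2$, and $\tr M<0$ by \eqref{eq:trace}. Averaging over $R$ shows that the span of the matrices $R^\top MR$ contains $I_H$. It thus also contains a nonzero traceless symmetric matrix. The traceless symmetric matrices form an irreducible real representation of $SO(d)$, so the span contains all symmetric matrices. This gives $d(d+1)/2\le d$, which is false.

Hence $M=-\lambda(\pi,A)I_H$ with $\lambda\ge0$. The function $\lambda$ is analytic, and it is not identically zero by the first paragraph. Let $\cO'=\{\lambda>0\}$. On $\cO'$, the identity $\sum_jw_jb_j^\top=-\lambda I_H$ shows that $B$ has rank $d$. So $J=[n]$ and
\[
w_j-w_k=-\lambda\,(B^\top)^{-1}(e_j-e_k),
\]
where $e_j$ are the standard basis vectors and the inverse is taken on $H$. The gradient tuple is therefore a fan. Along each edge of the spanning tree, $(f_j-f_k)/\lambda$ has a fixed slope and vanishes on the fixed set $E_j\cap E_k$. So these differences, and hence the apex, do not depend on the point of $\cO'$.
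\end{proof}

On positive matrices, write $F(\pi,r,B)=\psi(\pi r^\top+B)$ and $N(\pi,r,B)=\frac d{dt}\big|_{t=1}F(\pi,r,tB)$. Call $r\in\Delta_n^\circ$ \emph{good} if the following hold whenever the arguments correspond to positive matrices:
\begin{align}
\tfrac d{dt}\big|_{t=0}F(\pi,r,B+tYB)&=0\quad\text{for all traceless }Y,\label{eq:I1}\\
N(\pi,r,B)\,\nabla_rF(\pi',r,B')&=N(\pi',r,B')\,\nabla_rF(\pi,r,B).\label{eq:I2}
\end{align}
By continuity, the good vectors form a closed subset of $\Delta_n^\circ$.

\begin{lem}[Fans force determinants]\label{lem:fan}
Let $h$ be universal for $\nu$, with pair $(r,B)$ and $B$ nonsingular. Suppose that its gradient tuple $f^0$ at some $(\pi_0,A_0)$ is a fan, and that $\nu$ dominates a positive multiple of Lebesgue measure near the apex. Then $r$ is good.
\end{lem}

\begin{proof}
Let $f$ be the gradient tuple at any $(\pi,A)$. Both $f$ and $f^0$ support $h$. So near the apex, $f_j=f_k$ on the common facet of cells $j$ and $k$ of $f^0$. Thus $f_j-f_k=\mu_{jk}(f^0_j-f^0_k)$ for scalars $\mu_{jk}$. For distinct $j,k,l$, the functions $f_j^0-f_k^0$ and $f_k^0-f_l^0$ are linearly independent. Hence all the $\mu_{jk}$ equal one number $\mu(\pi,A)$, and $\mu(\pi_0,A_0)=1$. The right side of \eqref{eq:chain} becomes
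\begin{equation}\label{eq:direction}
\mu(\pi,A)\Big(\sum_ja^0_ju_j+\la M_{f^0},Y\ra\Big).
\end{equation}

Let $\mathfrak h=\{Y:\la M_{f^0},Y\ra=0\}$. For $Y\in\mathfrak h$, the vector field $A\mapsto AY$ annihilates $V_\nu$. So does the bracket $A\mapsto A(YY'-Y'Y)$ of two such fields. Evaluating at $(\pi_0,A_0)$ shows that $\mathfrak h$ is closed under commutators. By \eqref{eq:trace}, $\tr M_{f^0}<0$, so every linear map of $H$ is an element of $\mathfrak h$ plus a multiple of $I_H$. Therefore $\mathfrak h$ contains all commutators. These span the traceless maps, so $M_{f^0}=-cI_H$ with $c>0$.

A perturbation $Y(AB)$ of $AB$ equals $A(A^{-1}YA)B$, and conjugation preserves the trace. So \eqref{eq:direction} gives \eqref{eq:I1} at $(\pi,r,AB)$. It also gives $N=-cd\,\mu$ there, and shows that $\nabla_rF$ is $\mu$ times a fixed vector. This gives \eqref{eq:I2} for any two such points. Since $B$ is nonsingular, the matrices $\pi r^\top+AB$ form an open subset of the convex set of positive matrices with rates $r$. The identity theorem finishes the proof.
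\end{proof}

\begin{lem}[All rates are good]\label{lem:good}
Every $r\in\Delta_n^\circ$ is good.
\end{lem}

\begin{proof}
Let $h^0$ be universal for $\beta$, with pair $(r^0,B)$. The point $b_j/r^0_j$ is the centroid of the part of the ball labeled $j$, so it is interior to cell $j$. Choose a ball $\Omega\subset H$ centered at $0$ whose interior contains the unit ball and the apex of every universal classifier obtained from $h^0$ by permuting its labels. For $r$ near $r^0$ and $\epsilon\in(0,1)$, define the profile
\[
\nu_{r,\epsilon}=(1-\epsilon)\sum_jr_j\,\delta_{b_j/r_j}+\epsilon\,\mathrm{Unif}(\Omega).
\]
These profiles have support $\Omega$, so they share one open set $\cO_\Omega=\cO(\nu_{r,\epsilon})\subseteq\cO(\beta)$. Fix $(\pi_0,A_0)\in\cO_\Omega\cap\cO'$. Let $h_{r,\epsilon}$ be universal for $\nu_{r,\epsilon}$, and let $S_{r,\epsilon}$ be the stochastic matrix whose $j$-th row is $h_{r,\epsilon}(b_j/r_j)$. The pair of $h_{r,\epsilon}$ is $(S_{r,\epsilon}^\top r,\ BS_{r,\epsilon})+O(\epsilon)$.

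Take any sequence $(r,\epsilon)\to(r^0,0)$, and pass to a subsequence with $S_{r,\epsilon}\to S$. Compare $h_{r,\epsilon}$ with a classifier that gives label $j$ to the $j$-th atom. In the limit, $(S^\top r^0,BS)$ is at least as good as $(r^0,B)$ throughout $\cO_\Omega$. This is the pair of $h^0$ post-processed by $S$, so that classifier is universal for $\beta$ by Lemma~\ref{lem:universal}. By Lemma~\ref{lem:ball} it is deterministic and uses all labels. Hence $S$ is a permutation matrix.

The limiting confusion matrix at $(\pi_0,A_0)$ is positive. So the gradient tuples of $h_{r,\epsilon}$ at this point converge to that of the permuted $h^0$, which is a fan. Far enough along the subsequence, therefore:
\begin{itemize}
\item the gradient tuple is a fan whose apex is interior to $\Omega$;
\item each atom is interior to the cell that $S$ assigns to it, so $S_{r,\epsilon}=S$;
\item the matrix in the pair of $h_{r,\epsilon}$ is nonsingular.
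\end{itemize}
Every sequence has such a subsequence. So for all $(r,\epsilon)$ close enough to $(r^0,0)$, Lemma~\ref{lem:fan} applies to $h_{r,\epsilon}$, and $S_{r,\epsilon}$ is a permutation matrix. The rate vector of $h_{r,\epsilon}$ is then good and within $O(\epsilon)$ of a permutation of $r$.

Letting $\epsilon\to0$, we find that every $r$ near $r^0$ has a good permutation. Finitely many permuted copies of the closed set of good vectors thus cover an open set, so that set has nonempty interior. Positive matrices form a convex set, and so do pairs of positive matrices with equal rates. The identity theorem now gives \eqref{eq:I1} and \eqref{eq:I2} everywhere.
\end{proof}

\begin{lem}[Form of the measure]\label{lem:form}
There are an integer $q\ge1$ and a continuous $G:\Delta_n^\circ\to\R$ such that (D1) holds for $\sigma=G(r)(\det C)^q$, taken to be $0$ on singular matrices. For small attained scores $u$,
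\begin{equation}\label{eq:series}
\Phi(\pi,u)=\psi_0(\pi)+\sum_{i\ge1}\phi_i(\pi)u^i,
\end{equation}
and $\phi_i\not\equiv0$ for some odd $i$.
\end{lem}

\begin{proof}
Expand $F$ at $B=0$ into homogeneous polynomials $F_p$ of degree $p$ in $B$. Each of them satisfies \eqref{eq:I1}, so it is invariant under left multiplication by the connected group $SL(H)$. Hence $F_p(B)=(\det_HB)^{p/d}F_p(I_H)$ when $\det_HB>0$. This is a polynomial only if $d$ divides $p$ or $F_p=0$. So for small $B$,
\[
F=\sum_{j\ge0}c_j(\pi,r)(\det C)^j,
\]
with $c_j$ analytic on $\Delta_n^\circ\times\Delta_n^\circ$. Recall that $\det C$ depends on $B$ alone. Comparing coefficients in \eqref{eq:I2} gives, for all $j,k\ge0$,
\begin{equation}\label{eq:coef}
j\,c_j(\pi,r)\,\nabla_rc_k(\pi',r)=k\,c_k(\pi',r)\,\nabla_rc_j(\pi,r).
\end{equation}
Let $\Lambda=\{j\ge1:c_j\not\equiv0\}$. This set is nonempty, since otherwise $F$ would not depend on $B$ and $\psi$ would be trivial. Taking $j\in\Lambda$ and $k=0$ shows that $c_0$ does not depend on $r$. So $c_0=\psi_0(\pi)$.

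Fix $k\in\Lambda$, a prior $\pi'$, and an open ball $U\subset\Delta_n^\circ$ on which $c_k(\pi',\cdot)$ has no zero. Put $g=|c_k(\pi',\cdot)|^{1/k}$ on $\Delta_n^\circ$. On $U$, \eqref{eq:coef} reads $\nabla_rc_j=jc_j\nabla\log g$, so $c_j(\pi,r)=\gamma_j(\pi)g(r)^j$ there. For $j\in\Lambda$, choose $\pi^j$ with $\gamma_j(\pi^j)\ne0$ and let $G_j=c_j(\pi^j,\cdot)/\gamma_j(\pi^j)$. This function is analytic on $\Delta_n^\circ$ and equals $g^j$ on $U$. By the identity theorem, $c_j=\gamma_jG_j$ and $G_j^{2k}=c_k(\pi',\cdot)^{2j}$ everywhere. In particular $|G_j|=g^j$.

Let $q=\gcd\Lambda$, and write $q=\sum_{j\in\Lambda}j\,m_j$ with finitely many nonzero integers $m_j$. Define $G=\prod_jG_j^{m_j}$ where $g\ne0$, and $G=0$ elsewhere. Since $|G|=g^q$, the function $G$ is continuous. Moreover $G_j=G^{j/q}$ for $j\in\Lambda$, because after clearing denominators this is an analytic identity that holds on $U$. So for small $B$, $F$ is given by the right side of \eqref{eq:series} with $u=\sigma$ and $\phi_{j/q}=\gamma_j$. The exponents $j/q$ have greatest common divisor one, so one of them is odd.

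Let $C,C'\in\cC$ have positive rates, equal priors and equal scores. Since $\sigma(C_t)=t^{dq}\sigma(C)$, we get $\psi(C_t)=\psi(C'_t)$ for small $t$. Analyticity extends this to $t<1$, and continuity to $t=1$. Finally, a singular $C\in\cC$ is the limit, as $t\to0$, of the positive singular matrices $(1-t)C+t\pi\1^\top/n$. These have score $0$, so $\psi(C)=\psi_0(\pi)$. This proves (D1).
\end{proof}

The score of $\pi r^\top+B$ does not depend on $\pi$, so we can speak of the score of a pair $(r,B)$. At $(\pi,A)$ this score is multiplied by $(\det_HA)^q$. Fix a universal pair for $\beta$. Its score is nonzero, because $V_\beta(\pi,\cdot)$ is not always constant. Replacing $G$ by $-G$ if necessary, we assume that this score is positive.

\begin{lem}[Optimal classifiers maximize the score]\label{lem:max}
Every universal pair of a full rank profile $\nu$ maximizes $\sigma$ over $\cK(\nu)$. Moreover, there is a prior $\pi^*$ with $\Phi(\pi^*,u)<\psi_0(\pi^*)$ for all small $u>0$.
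\end{lem}

\begin{proof}
Let $k$ be the least index with $\phi_k\not\equiv0$. Evaluate \eqref{eq:series} at $(\pi,tI_H)$ and let $t\to0$. It follows that a universal pair minimizes $\phi_k(\pi)\sigma^k$ over $\cK(\nu)$, for every $\pi$. For the ball, comparison with a constant classifier gives $\phi_k\le0$. Choose $\pi^*$ with $\phi_k(\pi^*)<0$. This proves the second claim, and it shows that universal pairs maximize $\sigma^k$. If $k$ is odd, we are done.

Let $k$ be even. Then universal pairs maximize $|\sigma|$, and the maximum is positive by \eqref{eq:small}. All universal pairs of $\nu$ have scores of the same sign. Otherwise \eqref{eq:series} would be even in $u$ for every $\pi$, contrary to Lemma~\ref{lem:form}.

Consider the full rank profiles $\nu_s=(1-s)\beta+s\nu$ for $s\in[0,1]$. They satisfy $\cK(\nu_s)=(1-s)\cK(\beta)+s\cK(\nu)$, and the sets $\cO(\nu_s)$ contain a common nonempty open set. So as $s\to s_0$, any limit of universal pairs is universal for $\nu_{s_0}$, by Lemma~\ref{lem:universal}. Such a limit has nonzero score, so $\sigma$ is continuous at it. The sign is therefore locally constant in $s$. It is positive at $s=0$, and hence at $s=1$.
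\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication (c)$\Rightarrow$(a) is immediate, and (b)$\Rightarrow$(c) follows from Theorem~\ref{thm:regret}. Assume (a). Lemma~\ref{lem:form} gives (D1).

\emph{Condition (D3).} For singular $C$, take $S=I$. For nonsingular $C\in\cC$, the profile $\nu_C$ is full rank. A universal classifier for it is a stochastic matrix $S$. By Lemma~\ref{lem:max}, $\sigma(CS)\ge\max(\sigma(C),0)$. Also
\begin{equation}\label{eq:post}
\psi(C_tS)\le\psi(C_tS')\quad\text{for all stochastic $S'$ and all }t\in(0,1].
\end{equation}
For $t<1$ this is optimality at $(\pi,tI_H)$, and the case $t=1$ follows by continuity. Taking $t=1$ and $S'=I$ gives (D3).

\emph{Condition (D2).} Let $u=\sigma(C)>0$, and take $S$ as above. Choose $t\in(0,1]$ with $\sigma(C_tS)=u$. The matrices $C_{t'}S$ with $0\le t'\le t$ are post-processings of $C_t$, and their scores fill $[0,u]$. So \eqref{eq:post} gives $\Phi(\pi,u)\le\Phi(\pi,u')$ for all $u'\in[0,u]$.

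\emph{Continuity of $\sigma^+$.} Only singular points need checking. Suppose that matrices $\pi^i(r^i)^\top+B^i\in\bC$ have scores at least $u>0$ and converge to a singular matrix. Fix $0<t<\min_j\pi^*_j$. The entries in column $j$ of $B^i$ are at most $r^i_j$ in absolute value. So the matrices $\pi^*(r^i)^\top+tB^i$ lie in $\cC$, and their scores are at least $t^{dq}u$. By (D2) and Lemma~\ref{lem:max}, their $\psi$-values stay below $\psi_0(\pi^*)$ by a fixed amount. But they converge to a singular matrix, whose value is $\psi_0(\pi^*)$. This contradicts the continuity of $\psi$.

Finally, $\sigma$ is positive somewhere by our choice of sign. Hence $\psi$ is determinantal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
All the measures in question are regular and nontrivial, so it suffices to refute (D1).

Let $n\ge3$ and let $P$ be the permutation matrix of a 3-cycle. The matrices $I/n$ and $P/n$ have the same priors, rates and determinant, so (D1) gives them the same value. Mutual information is positive on every matrix of rank two and zero on every matrix of rank one, although both are singular.

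Let $n=2$. The first five measures are not constant in $r$ on the singular matrices $\pi r^\top$, for nonuniform $\pi$. Cohen's $\kappa$ equals $2\det C/(\pi_1r_2+\pi_2r_1)$, which is $4\det C$ for uniform priors. Under (D1), equal scores would then imply equal determinants. This forces $G$ to have no zero, $q$ to be odd, and then $G$ to be constant. So $\kappa$ would be a function of $\pi$ and $\det C$, which is false when $\pi_1\ne\pi_2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:convex}}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Suppose that $\psi$ is continuous, convex and learnable, and fix $\pi$. By Lemma~\ref{lem:local}, $V_\nu(\pi,\cdot)$ agrees locally with a function $A\mapsto\psi(\pi r^\top+AB)$. So it is locally convex. This uses the proof of that lemma only with $\pi'=\pi$, so it remains valid when the priors are given to the learner.

Write $V=V_\beta(\pi,\cdot)$. Since $d\ge2$, we can choose a plane in $H$. Let $R_\theta$ rotate it by the angle $\theta$, and let $P_s$ scale it by $s$, both fixing its orthogonal complement. Then $P_{\cos\theta}=(R_\theta+R_{-\theta})/2$. Local convexity and rotation invariance give $V(AP_{\cos\theta})\le V(A)$ for small $\theta$. The reverse inequality also holds, because $\cK(\beta)$ is convex and contains $(r,R_{\pm\theta}B)$ whenever it contains $(r,B)$.

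Thus the continuous function $s\mapsto V(AP_s)$ is constant on a left neighborhood of every $s\in(0,1]$. It is therefore constant. Apply this in turn to the coordinate planes $(1,2),(2,3),\dots,(d,1)$ of an orthonormal basis. We get $V(s^2A)=V(A)$, and letting $s\to0$ gives $V\equiv\psi_0(\pi)$.

Let $C$ be positive with priors $\pi$. The function $v(t)=V_{\nu_C}(\pi,tI_H)$ is convex on $(0,1]$. By Lemma~\ref{lem:compare} it equals $\psi_0(\pi)$ for small $t$, so it is nondecreasing. Hence $\psi(C)\ge v(1)\ge\psi_0(\pi)$. By continuity $\psi$ is trivial, a contradiction.

Now let $\psi$ be ratio-of-linear, nontrivial and learnable. It is regular, so by Theorem~\ref{thm:main} it equals $\psi_0(\pi)$ on singular matrices. The linear function $\la P-\psi_0(\pi)P',C\ra$ therefore vanishes at every $\pi r^\top+B\in\cC$ with $B$ of rank at most one, since $d\ge2$. These matrices affinely span the matrices with priors $\pi$. So $\psi=\psi_0(\pi)$ throughout, a contradiction.
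\end{proof}

\subsection{Proofs for Section~\ref{sec:regret}}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Write $\epsilon=2\epsilon_1+3/K+\epsilon_2$, where $\epsilon_1=\E_X\|\widehat\eta-\widetilde\eta\|_1$, and let $\widetilde C[h]=TC^D[h]$. All distances are in $\|\cdot\|_{\ve,1}$.

Condition on $\widetilde S_1$. Apply Hoeffding's inequality with a union bound over the $(2K+1)^{n^2}$ grid points and the $2^{n^2}$ sign patterns. With probability at least $1-\delta$, every $\Gamma_L$ is within $\epsilon_2$ of $\widetilde C[h_L]$. The same then holds for mixtures.

Let $L\in[-1,1]^{n\times n}$, and let $L'$ be a nearest grid point. The classifier $h_{L'}$ minimizes the $L'$-loss computed with $\widehat\eta$ in place of $\widetilde\eta$. So for every $h$,
\[
\la L,\widetilde C[h_{L'}]\ra\le\la L,\widetilde C[h]\ra+2\epsilon_1+1/K .
\]
By duality, $\widetilde C[h]$ is within $2\epsilon_1+1/K$ of the convex hull of the $\widetilde C[h_L]$. Every point of the convex hull of the $\Gamma_L$ is within $1/K$ of some $Q$, and hence within $2/K$ of $\Gamma^Q$. So every $\widetilde C[h]$ is within $\epsilon$ of some $\Gamma^Q$.

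\emph{Part 1.} Put $t=\|T^{-1}\|_1\epsilon$, and let $\widehat\Gamma$ be the selected candidate. For each $h$, some $T^{-1}\Gamma^Q$ is within $t$ of $C^D[h]$. Also $T^{-1}\widehat\Gamma$ is within $t$ of $C^D[\widehat h]$. By \eqref{eq:inv}, $\sigma(T^{-1}\widehat\Gamma)\ge\sigma(T^{-1}\Gamma^Q)$. The claim follows.

\emph{Part 2.} A determinant is at most the product of the $1$-norms of the columns in absolute value. So the DMI regret is at most $2$, and we may assume $t\le1/n$. Let $C\in\bC$, and let $C'$ be within $t$ of $C$. Changing one column at a time and using the AM--GM inequality gives
\[
n^n|\det C-\det C'|\le n^n\,t\Big(\frac{1+t}{n-1}\Big)^{n-1}\le \mathrm e^2nt .
\]
The argument of part 1, with $\sigma$ in place of $\sigma^+$, bounds the regret by $2\mathrm e^2nt\le15nt$.

\emph{Part 3.} The feasible confusion matrices form a compact set, and $\psi$ and $\sigma^+$ are continuous on it. By part 1, it suffices to show that every feasible maximizer $C^*$ of $\sigma^+$ minimizes $\psi$. If all feasible matrices are singular, this follows from (D1).

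Otherwise, let $C$ be feasible and nonsingular, with priors $\pi$. Let $\pi'r^\top+B$ be any matrix of positive score. For small $c>0$, the matrix $\1r^\top+c\,C^{-1}B$ is row stochastic, and it post-processes $C$ to $\pi r^\top+cB$. So $\sigma(C^*)>0$. For any feasible $C'$, take $S$ from (D3). Then $0\le\sigma(C'S)\le\sigma(C^*)$, and (D2) gives $\psi(C^*)\le\psi(C'S)\le\psi(C')$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:hard}}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We reduce from computing the independence number $\alpha$ of a graph on $[p]$. Let $n=2p$ and $\tau=1/(100n^3)$. For each vertex $l$, define $v_l\in\R^n$. Its entry is $\tau+\tau^2/8$ at $l$, $\tau$ at $p+l$, $\tau/2$ at each neighbor of $l$, and $0$ elsewhere.

There are $n$ heavy instances, whose joint probability vectors with the label are $e_i/W$, and $p$ light instances, with vectors $v_l/W$. Here $W=n+\sum_l\|v_l\|_1\le n+n^2\tau$. The quantity $\det(WC^D[h])$ is affine in each $h(x)$, so it is maximized by a deterministic classifier.

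If two heavy instances get the same label, some column contains only light ones. The product of the column norms is then at most $\mathrm e^2n^2\tau<1$. Otherwise, permute the labels so that heavy instance $i$ gets label $i$, and let $j(l)$ be the label of light instance $l$. The determinant is then $\det(I_p+E)$, where $E_{kl}=v_l(j(k))\in[0,2\tau]$. The series for the logarithm gives
\[
\big|\log\det(I_p+E)-\tr E+\tfrac12\tr E^2\big|\le(n\tau)^3=\tau^2/100 .
\]

Suppose that $j(l)\in\{l,p+l\}$ for all $l$. Let $U=\{l:j(l)=l\}$, and let $m(U)$ be the number of edges inside $U$. Then, up to an error of at most $\tau^2/50$,
\[
\log\det(I_p+E)=p\tau-\frac{p\tau^2}2+\frac{\tau^2}8\big(|U|-2m(U)\big).
\]
Any other labeling has $E_{ll}\le\tau/2$ for some $l$, and its value is smaller than all of these. The maximum of $|U|-2m(U)$ is $\alpha$.

Since $(n/W)^n\ge0.99$, the optimal value of $n^n\det C$ is at least $0.99$. So a classifier with DMI regret at most $\tau^2/100$ has a log-determinant within $\tau^2/90$ of the optimum. As $1/50+1/90<1/16$, computing this log-determinant reveals $\alpha$. The distribution can be sampled in polynomial time, which completes the reduction.
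\end{proof}

\end{document}
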